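# Bayes-Optimal Learning of Linear Classifiers with Three or More Classes under Instance-Dependent Uniform Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Training labels are often replaced by random ones at a rate that varies from input to input and is not known. With two classes this is Massart noise, under which no efficient statistical query algorithm reaches the Bayes error for linear classifiers. We show that the problem becomes easier with more classes. For any $k\ge3$ classes that are one-versus-rest separable with margin $\gamma$, a Perceptron-type algorithm reaches the Bayes error in polynomial time, for every input distribution and every noise rate function. Its convergence rate is optimal for fixed $k$. For general multiclass linear classifiers the cost is $k^{O(r^2)}$ times a polynomial, where $r=\lceil\log_k(1/\gamma)\rceil$. This is polynomial when $k\ge\gamma^{-\Omega(1)}$ and quasi-polynomial for all $k\ge3$. We call the method the Noise-Cancelling Perceptron (NCP). A statistical query lower bound shows that the margin assumption cannot be removed.

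## 1. Introduction

Classifiers used in areas such as medical diagnosis are trained on labels supplied by people, and some inputs are much harder to label than others. An annotator who can read an image reports its class, while one who cannot may guess. The probability of a guess depends on the image in a way that we can rarely model. It is therefore natural to ask for a learning algorithm that assumes nothing about this probability and still matches the accuracy of the best classifier.

The obstacle is computational. Ghosh et al. (2017) call this model *simple non-uniform noise*. They show that the global minimizer of a symmetric loss tolerates it, but their losses are non-convex and they leave the optimization problem open. With two classes the model is Massart noise. Efficient algorithms for linear classifiers then reach an error close to the *largest* flipping probability (Diakonikolas et al., 2019), which is no better than chance if even a few images are unreadable. Reaching the Bayes error requires super-polynomially many statistical queries (Chen et al., 2020). To our knowledge, it was open for every $k\ge3$ whether linear classifiers with a margin can be learned efficiently to the Bayes error in this model, without further assumptions on the inputs.

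In this study we approach the question with an idea from conformal prediction. Penso et al. (2025) use the fact that uniform noise affects the coverage of a prediction set only through the size of the set. They subtract this term, using the known noise level, and obtain a guarantee that does not deteriorate with $k$. We use the same decomposition for training. Two sets of equal size have the same noise term, so comparing them removes the noise even when its level is unknown and depends on the input. With two labels there is only one such comparison. With three there are enough to drive a Perceptron, which answers the question for one-versus-rest margins (Theorem 2). With many labels there are enough to learn general linear classifiers in polynomial time (Theorem 5). Section 4 compares these results with earlier work, and Section 5 proves lower bounds.

## 2. Background

### 2.1 Linear Classification with Noisy Labels

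An input $x$ is drawn from an arbitrary distribution on the unit ball of $\mathbb R^d$. Its correct label $y=y(x)\in[k]=\{1,\dots,k\}$ is determined by an unknown matrix $W^*$ whose rows $w_1^*,\dots,w_k^*$ have norm at most 1. There are two standard notions of a margin $\gamma\in(0,1)$ (see Beygelzimer et al., 2019). The *strong*, or one-versus-rest, margin requires that almost surely

$$w_y^*\cdot x\ge\gamma\quad\text{and}\quad w_j^*\cdot x\le-\gamma\qquad\text{for all }j\ne y.\tag{1}$$

The *weak* margin describes a general linear classifier and only requires

$$(w_y^*-w_j^*)\cdot x\ge2\gamma\qquad\text{for all }j\neq y.\tag{2}$$

Condition (1) implies (2). For $k=2$ both describe a halfspace with margin $\gamma$.

The learner receives $n$ independent pairs $(x_t,\tilde y_t)$, where

$$p(\tilde y=j\mid x)=(1-\epsilon(x))\,\mathbb 1_{\{j=y\}}+\frac{\epsilon(x)}k.\tag{3}$$

The noise rate $\epsilon(x)\in[0,1]$ is an arbitrary unknown measurable function. For every $g:[k]\to\mathbb R$, Eq. (3) gives

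$$\mathbb E[g(\tilde y)\mid x]=(1-\epsilon(x))\,g(y)+\frac{\epsilon(x)}k\sum_jg(j).\tag{4}$$

When $g$ is the indicator of a prediction set $C$, the last term is $\epsilon(x)|C|/k$. This is the decomposition of Penso et al. (2025), written for a single input.

Applying (4) to singletons shows that $y(\cdot)$ is a Bayes classifier for the noisy labels. Write $\mathrm{OPT}=p(y\ne\tilde y)$. The excess error of a classifier $h$ is

$$\mathcal E(h)=p(h(x)\ne\tilde y)-\mathrm{OPT}=\mathbb E\big[(1-\epsilon(x))\,\mathbb 1_{\{h(x)\ne y\}}\big].\tag{5}$$

The goal is to find $h$ with $\mathcal E(h)\le\Delta$. If $\epsilon(x)\le\bar\epsilon<1$, the error of such an $h$ on clean labels is at most $\Delta/(1-\bar\epsilon)$.

We write $e_j$ for the standard basis vectors. Logarithms are natural, and running times count operations on real numbers.

## 3. Learning based on Noisy Labels

### 3.1 Cancelling a Noise of Unknown Level

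Consider a learner whose state $V$ lies in a Euclidean space. Given $V$ and $x$, an *update rule* prepares vectors $U(1),\dots,U(k)$, one for each label that might be observed. It also outputs a prediction in the form of a probability vector $\pi=\pi_{V,x}$ on $[k]$.

We measure progress by the inner product of the state with a fixed vector $V^*$, which the learner need not know. By (4), if the progress summed over all $k$ labels is nonnegative, then a random label does no harm on average, whatever $\epsilon(x)$ is.

Accordingly, call a rule *admissible with witness $V^*$* if the following hold for every $V$ with $\|V\|^2\le2n$ and every $x$ that satisfies the margin condition:

- **(a)** $\|U(i)\|\le1$ and $\langle V,U(i)\rangle\le\frac12$ for all $i$;
- **(b)** $\sum_i\langle V^*,U(i)\rangle\ge0$;
- **(c)** $\langle V^*,U(y)\rangle\ge1-\pi(y)$.

Algorithm 1 runs such a rule once over the data and returns a vote.

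> **Algorithm 1: Noise-Cancelling Perceptron (NCP)**
>
> 1. Input: noisy samples $(x_1,\tilde y_1),\dots,(x_n,\tilde y_n)$ with $k\ge3$ classes.
> 2. Set $V_1=0$.
> 3. For $t=1,\dots,n$, compute $U_t$ from $(V_t,x_t)$ and set $V_{t+1}=V_t+U_t(\tilde y_t)$. Use Eq. (6) for a strong margin and Eq. (8) for a weak margin.
> 4. Classify a test input by $h(x)=\arg\max_j\sum_{t=1}^n\pi_{V_t,x}(j)$.
> 5. Guarantee: $\mathcal E(h)$ is bounded with probability $1-\delta$ by Theorems 2 and 5.

**Lemma 1.** *If the rule is admissible with witness $V^*$, then with probability at least $1-\delta$ over the sample,*

$$\mathcal E(h)\le4\|V^*\|\sqrt{\frac{\log(e/\delta)}n}.$$

**Proof.** By (a) and induction, $\|V_{t+1}\|^2\le\|V_t\|^2+2\le2t$, so the rule applies at every step. Let $\xi_t=\langle V^*,U_t(\tilde y_t)\rangle$. Then $|\xi_t|\le\|V^*\|$ and

$$\sum_t\xi_t=\langle V^*,V_{n+1}\rangle\le\|V^*\|\sqrt{2n}.$$

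Apply (4) to $g(i)=\langle V^*,U_t(i)\rangle$. By (b) and (c), the expectation of $\xi_t$ given the first $t-1$ samples is at least

$$\mathcal E_t=\mathbb E_x\big[(1-\epsilon(x))(1-\pi_{V_t,x}(y))\big].$$

The Azuma–Hoeffding inequality therefore gives, with probability at least $1-\delta$,

$$\sum_t\mathcal E_t\le\|V^*\|\sqrt{2n}\,\big(1+\sqrt{\log(1/\delta)}\big)\le2\|V^*\|\sqrt{n\log(e/\delta)}.$$

If $h(x)\neq y$, then $y$ received at most half of the vote. Hence (5) implies $\mathcal E(h)\le\frac2n\sum_t\mathcal E_t$. ∎

### 3.2 Guarantee for One-versus-Rest Margins

Let the state be a $k\times d$ matrix with the Frobenius inner product, and let $z=Vx$ be the vector of scores. Split the labels into the groups $\{j:z_j\ge0\}$ and $\{j:z_j<0\}$. List each group in increasing order of index, and call consecutive labels in a list *neighbors*, written $i\sim j$.

Every label has at most two neighbors. When $k\ge3$ the two groups cannot both be singletons, so **at most one label has no neighbor**. Let $\pi$ be the point mass on that label if it exists, and on a label of largest score otherwise.

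For neighbors $i\sim j$ set $\lambda_{ij}=|z_j|/(|z_i|+|z_j|)$, with $\lambda_{ij}=\frac12$ if both scores vanish. The update is

$$U(i)=\frac12\sum_{j\sim i}(\lambda_{ij}e_i-\lambda_{ji}e_j)\,x^\top.\tag{6}$$

This rule has no parameters.

**Theorem 2.** *Let $k\ge3$ and assume the strong margin (1). For every input distribution and every noise rate function, with probability at least $1-\delta$, NCP with rule (6) satisfies*

$$p(h(x)\ne\tilde y)\le\mathrm{OPT}+\frac{8\|W^*\|_F}{\gamma}\sqrt{\frac{\log(e/\delta)}n}.$$

*Training, and classifying one input, each take time $O(nkd)$.*

**Proof.** We verify admissibility with $V^*=2W^*/\gamma$.

Since $\lambda_{ij}+\lambda_{ji}=1$, each summand in (6) has norm at most 1, so $\|U(i)\|\le1$. Neighbors lie in the same group, so $\lambda_{ij}z_i=\lambda_{ji}z_j$. Thus $\langle V,U(i)\rangle=0$, which proves (a).

A pair of neighbors $i\sim j$ contributes opposite terms to $U(i)$ and $U(j)$. Hence $\sum_iU(i)=0$, which proves (b).

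Finally, (1) gives

$$\langle V^*,U(y)\rangle=\frac1\gamma\sum_{j\sim y}\big(\lambda_{yj}\,w_y^*\cdot x-\lambda_{jy}\,w_j^*\cdot x\big)\ge|\{j:j\sim y\}|.$$

The right side is at least 1 unless $y$ has no neighbor, in which case $\pi(y)=1$. This proves (c), and Lemma 1 applies. Each of the $n$ steps or votes costs $O(kd)$. ∎

The bound does not involve $d$ or the noise rate. The number of classes enters only through $\|W^*\|_F\le\sqrt k$, as it does for the noise-free Perceptron. The argument fails for $k=2$, where scores of opposite signs leave both labels without a neighbor.

### 3.3 Guarantee for General Linear Classifiers

Under (2), a linear function can only be relied on to separate one *pair* of classes, and it may behave arbitrarily on the others. We compensate with polynomial features and a forecast $a$ of the label distribution. Among many labels, two must have nearly equal forecasts. Comparing these two costs little, so a crude approximation of the sign function suffices, and a crude approximation needs only a low degree. Set

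$$r=\left\lceil\frac{\log(1/\gamma)}{\log k}\right\rceil,\qquad\theta=\frac{2\sqrt k}{k+1}\le1,\qquad M=4^rk^{r^2}.$$

The next lemma is the construction of Newman (1964) with nodes spaced by a factor of $k$.

**Lemma 3.** *There are an odd polynomial $P$ and an even polynomial $Q$, each of degree at most $2r$ and with nonnegative coefficients summing to at most $M$, such that*

$$Q\ge1\ \text{ and }\ |P|\le Q\ \text{ on }\mathbb R,\qquad P\ge\theta Q\ \text{ on }[\gamma,1].$$

**Proof.** Let $b_i=k^{1/2-i}$ and $N(\sigma)=\prod_{i=1}^r(1+\sigma/b_i)^2$. Let $P$ and $Q$ be the odd and even parts of $N$. The coefficients of $N$ are nonnegative and sum to $N(1)\le\prod_i(2/b_i)^2=M$. The constant term is 1, so $Q\ge1$. Also $Q(\sigma)\pm P(\sigma)=N(\pm\sigma)\ge0$.

Let $\sigma\in[\gamma,1]$. Since $\gamma\ge k^{-r}$, some $i$ satisfies $k^{-1/2}\le\sigma/b_i\le k^{1/2}$. All factors in the following product are at most 1, so this $i$ gives

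$$\frac{N(-\sigma)}{N(\sigma)}=\prod_{i=1}^r\Big(\frac{b_i-\sigma}{b_i+\sigma}\Big)^2\le\Big(\frac{\sqrt k-1}{\sqrt k+1}\Big)^2.$$

Therefore

$$\frac{P(\sigma)}{Q(\sigma)}\ge\frac{(\sqrt k+1)^2-(\sqrt k-1)^2}{(\sqrt k+1)^2+(\sqrt k-1)^2}=\theta.\qquad∎$$

Let $a$ be a probability vector on $[k]$. To define the next objects, rename the labels so that $a_1\ge\dots\ge a_k$, breaking ties by index. Let $j$ be the first index in $\{2,\dots,k-1\}$ that minimizes $a_j-a_{j+1}$. Choose $\lambda\in[0,1]$ with $a_2=\lambda a_1+(1-\lambda)a_k$, taking $\lambda=0$ if $a_1=a_k$. Define

$$u=e_2-\lambda e_1-(1-\lambda)e_k,\qquad v=e_j-e_{j+1},$$

$$s=\frac{e_k-e_2}{k-2}+\theta\,(2e_k-e_j-e_{j+1})+\frac1{k^2}\sum_{i=3}^k(e_i-e_2).$$

The entries of each vector sum to zero, and their $\ell_1$ norms are at most $2$, $2$ and $7$. Let $\mathrm{top}(a)$ be the original name of label 1. Let $\iota(a)\in[k]^4$ list the original names of the labels $1,2,j,j+1$.

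For the analysis only, put

$$f=\tfrac12(w_2^*-w_1^*)\cdot x,\qquad g=\tfrac12(w_j^*-w_{j+1}^*)\cdot x,$$

$$c=2\theta P(f)Q(g)\,u+Q(f)P(g)\,v+Q(f)Q(g)\,s.\tag{7}$$

**Lemma 4.** *If $k\ge3$ and $x$ satisfies (2), then*

$$\sum_ic_i=0,\qquad c\cdot a\le0,\qquad c_y\ge k^{-2}\,\mathbb 1_{\{y\ne\mathrm{top}(a)\}}.$$

**Proof.** The first claim holds because $u$, $v$ and $s$ have zero sum. Let $\alpha=P(f)/Q(f)$ and $\beta=P(g)/Q(g)$, both in $[-1,1]$. Then $c=Q(f)Q(g)\,\bar c$, where $\bar c=2\theta\alpha u+\beta v+s$. Since $Q(f)Q(g)\ge1$, it suffices to prove the other two claims for $\bar c$.

The choice of $\lambda$ gives $u\cdot a=0$. The choice of $j$ gives $0\le v\cdot a\le(a_2-a_k)/(k-2)$. The ordering of $a$ gives $s\cdot a\le-(a_2-a_k)/(k-2)$. Hence $\bar c\cdot a\le0$.

We have $f,g\in[-1,1]$. By (2) and Lemma 3, $\alpha\ge\theta$ if $y=2$, and $\alpha\le-\theta$ if $y=1$. Likewise $\beta\ge\theta$ if $y=j$, and $\beta\le-\theta$ if $y=j+1$. Consequently

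$$\alpha u_y\ge\theta\,\mathbb 1_{\{y=2\}}-\mathbb 1_{\{y=k\}},\qquad\beta v_y\ge\theta\,\mathbb 1_{\{y\in\{j,j+1\}\}}.$$

Thus $\bar c_y$ is at least the $y$-th entry of

$$2\theta(\theta e_2-e_k)+\theta(e_j+e_{j+1})+s=\Big(2\theta^2-\frac1{k-2}-\frac{k-2}{k^2}\Big)e_2+\frac{e_k}{k-2}+\frac1{k^2}\sum_{i=3}^ke_i.$$

For $k\ge3$ we have $2\theta^2=8k/(k+1)^2\ge9/(2k)$ and $1/(k-2)\le3/k$. The coefficient of $e_2$ is therefore at least $\frac9{2k}-\frac3k-\frac1k\ge k^{-2}$. So the first entry is 0 and all the others are at least $k^{-2}$. ∎

We now define the update rule. Let

$$\Phi(x)=\frac{(1,x,x^{\otimes2},\dots,x^{\otimes4r})}{\sqrt{4r+1}},$$

so that $\|\Phi(x)\|\le1$. The state has one block for each tuple in $[k]^4$, and each block holds three vectors in the feature space. For $\mu\in\mathbb R^k$, let $T_a\mu$ be the state that equals

$$\tfrac18\big((u\cdot\mu)\Phi(x),\ (v\cdot\mu)\Phi(x),\ (s\cdot\mu)\Phi(x)\big)$$

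in block $\iota(a)$ and is zero elsewhere. The map $T_a$ is linear. It satisfies $\|T_a\mu\|\le\|\mu\|_\infty$, because $2^2+2^2+7^2\le8^2$.

Given $(V,x)$, generate $m=\lceil16n\log k\rceil$ forecasts by exponential weights:

$$a_i^l\propto\exp\Big(\frac1{4n}\sum_{l'<l}G_i^{l'}\Big),\qquad G_i^l=\langle V,T_{a^l}e_i\rangle,\qquad l=1,\dots,m.$$

The update and the prediction are

$$U(i)=\frac1m\sum_{l=1}^mT_{a^l}(e_i-a^l),\qquad\pi(i)=\frac1m\sum_{l=1}^m\mathbb 1_{\{\mathrm{top}(a^l)=i\}}.\tag{8}$$

**Theorem 5.** *Let $k\ge3$ and assume the weak margin (2). For every input distribution and every noise rate function, with probability at least $1-\delta$, NCP with rule (8) satisfies*

$$p(h(x)\ne\tilde y)\le\mathrm{OPT}+176\sqrt r\;16^r\,k^{2r^2+4}\sqrt{\frac{\log(e/\delta)}n}.$$

*Training, and classifying one input, each take time $O(n^2(d+r+k^4))$.*

**Proof.** *Condition (a).* Since $\|e_i-a^l\|_\infty\le1$, we have $\|U(i)\|\le1$. For the second part we use the regret bound of exponential weights (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). With step size $\eta$, every sequence of gains in $[-B,B]^k$ satisfies

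$$\sum_{l=1}^m(G_i^l-G^l\cdot a^l)\le\frac{\log k}\eta+\frac{\eta mB^2}2\qquad\text{for all }i.$$

Here $|G_i^l|\le\|V\|\le\sqrt{2n}$ and $\eta=1/(4n)$. The left side equals $m\langle V,U(i)\rangle$, so

$$\langle V,U(i)\rangle\le\frac{4n\log k}m+\frac14\le\frac12.$$

*The witness.* For a block $(i_1,i_2,i_3,i_4)$, let $w=\frac12(w^*_{i_2}-w^*_{i_1})$ and $w'=\frac12(w^*_{i_3}-w^*_{i_4})$. Both have norm at most 1. Put $f=w\cdot x$ and $g=w'\cdot x$. A monomial $f^ig^{i'}$ is the inner product of $x^{\otimes(i+i')}$ with $w^{\otimes i}\otimes w'^{\otimes i'}$, which has norm at most 1. By Lemma 3, each of the products $P(f)Q(g)$, $Q(f)P(g)$ and $Q(f)Q(g)$ is therefore the inner product of $\Phi(x)$ with a vector of norm at most $M^2\sqrt{4r+1}$.

Multiply these three vectors by $16\theta k^2$, $8k^2$ and $8k^2$, and let them form this block of $V^*$. Summing over the $k^4$ blocks gives

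$$\|V^*\|\le8k^4M^2\sqrt{6(4r+1)}\le44\sqrt r\;16^r\,k^{2r^2+4}.$$

By construction $\langle V^*,T_a\mu\rangle=k^2\,c\cdot\mu$, with $c$ as in (7).

*Conditions (b) and (c).* Let $c^l$ be the vector (7) for the forecast $a^l$. Then

$$\langle V^*,U(i)\rangle=\frac{k^2}m\sum_l(c_i^l-c^l\cdot a^l)\ge\frac{k^2}m\sum_lc_i^l,$$

by Lemma 4. By the same lemma, the right side sums to zero over $i$ and is at least $1-\pi(y)$ for $i=y$. The rule is thus admissible, and Lemma 1 gives the error bound.

*Running time.* Store the state as $3k^4$ coefficients for each past feature vector $\Phi(x_t)$. The kernel

$$\langle\Phi(x),\Phi(x')\rangle=\frac1{4r+1}\sum_{i=0}^{4r}(x\cdot x')^i$$

costs $O(d+r)$. The inner products of $\Phi(x)$ with all components of all past states are prefix sums, and together cost $O(n(d+r+k^4))$. Given these, one run of exponential weights costs $O(mk\log k)=O(nk^4)$. Training needs $n$ of each of these computations, and classifying an input needs no more. ∎

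Excess error $\Delta$ is thus reached with

$$n=k^{O(r^2)}\,\Delta^{-2}\log(e/\delta)$$

samples. If $k\ge\gamma^{-c_0}$ for a constant $c_0>0$, then $r\le\lceil1/c_0\rceil$, and the sample size and running time are polynomial. For example, $k\ge1/\gamma$ needs only a kernel of degree four. For fixed $k\ge3$, the dependence on the margin is $(1/\gamma)^{O(\log(1/\gamma))}$.

### 3.4 A Broader Noise Model

Exact uniformity is not essential. Suppose that the replacement label is drawn from a known distribution $\nu(\cdot\mid x)$ with $\min_j\nu(j\mid x)\ge\kappa\max_j\nu(j\mid x)$ for some $\kappa>0$. The rate $\epsilon(x)$ is still unknown. Allow also the actual law of $\tilde y$ given $x$ to differ from this model by $\zeta(x)$ in total variation, where $\mathbb E\,\zeta(x)\le\zeta$.

Multiply $U(i)$ by $\min_j\nu(j\mid x)/\nu(i\mid x)\in[\kappa,1]$. This preserves (a). By (b), a label drawn from $\nu$ again makes nonnegative expected progress. By (c), the correct label makes progress at least $\kappa(1-\pi(y))$. The deviation from the model changes the expectation of $\xi_t$ by at most $2\zeta\|V^*\|$.

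In the proof of Lemma 1, the conditional expectation of $\xi_t$ is therefore at least $\kappa\mathcal E_t-2\zeta\|V^*\|$. For either rule we obtain, with probability at least $1-\delta$,

$$\mathbb E\big[(1-\epsilon(x))\mathbb 1_{\{h(x)\ne y\}}\big]\le\frac{4\|V^*\|}\kappa\left(\sqrt{\frac{\log(e/\delta)}n}+\zeta\right).$$

## 4. Related Work

Two lines of work address the noise model (3). The first studies noise-tolerant losses. Ghosh et al. (2017) prove that if $\epsilon(x)<1$ and a nonnegative loss has a constant sum over the labels, then a classifier with zero clean risk also minimizes the noisy risk. This cancellation is related to our condition (b), but it does not say how to find the minimizer. NCP instead chooses a new comparison of labels for each input and state.

The second line studies binary Massart noise, with flipping probability at most $\eta$. Diakonikolas et al. (2019) gave the first efficient distribution-free algorithm with error $\eta+\Delta$. Chandrasekaran et al. (2024) and Diakonikolas and Zarifis (2024) reduced the sample size to $\tilde O(\gamma^{-2}\Delta^{-2})$ by weighting samples by their inverse margin, which the weights in (6) resemble. For fixed $k\ge3$, Theorem 2 has the same sample size and replaces $\eta$ by $\mathrm{OPT}$.

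Chen et al. (2020) show that no efficient statistical query algorithm can make this replacement for $k=2$. Their instances come from the conjunctions of Feldman (2011), which have inverse polynomial margin. They also use the two-class case of (4) to relate Massart noise to correlational queries. The general-purpose route to $\mathrm{OPT}+\Delta$ is agnostic learning, whose known cost is exponential in $1/\gamma$ (Shalev-Shwartz et al., 2011). Table 1 summarizes the comparison.

**Table 1.** Distribution-free guarantees under the noise (3) with margin $\gamma$.

| Method | Classes | Margin | Error | Time |
|---|---|---|---|---|
| Chandrasekaran et al.; Diakonikolas and Zarifis | $2$ | either | $\eta+\Delta$ | polynomial |
| Shalev-Shwartz et al. | $2$ | either | $\mathrm{OPT}+\Delta$ | exponential in $1/\gamma$ |
| Ghosh et al. | any | either | $\mathrm{OPT}$ at the risk minimizer | no bound |
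| Theorem 2 | $k\ge3$ | strong | $\mathrm{OPT}+\Delta$ | polynomial |
| Theorem 5 | $k\ge\max(3,\gamma^{-\Omega(1)})$ | weak | $\mathrm{OPT}+\Delta$ | polynomial |
| Theorem 5 | $k\ge3$ | weak | $\mathrm{OPT}+\Delta$ | quasi-polynomial |

In other noise models, additional classes do not help. If an adversary chooses the wrong label, the binary problem embeds in the multiclass one. Diakonikolas et al. (2025) show that even a known, input-independent noise matrix can make three classes hard for statistical queries, although two classes are easy. Recent efficient multiclass algorithms for adversarial noise assume Gaussian or clustered inputs (Diakonikolas et al., 2026; Adhikari and Zeng, 2026).

Several of our tools are standard. Condition (a) is an approachability condition (Blackwell, 1956). Meeting it with a mixture of forecasts is defensive forecasting (Vovk et al., 2005), in the form used by Farina and Perdomo (2026). Rational approximation of the sign function was applied to margin problems by Klivans and Servedio (2008) and Beygelzimer et al. (2019), and Sherstov (2013) studied its low-accuracy regime. The new ingredients are the pairing rule (6) and Lemma 4, which turns a large number of classes into a low degree.

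## 5. Lower Bounds

We first record, by a standard testing argument, that the rate in Theorem 2 is optimal for fixed $k$.

**Proposition 6.** *Let $m=\lfloor\gamma^{-2}\rfloor\le n$. For every learner there is an instance with strong margin $\gamma$ on which $\mathbb E\,\mathcal E(h)\ge\frac18\sqrt{m/(kn)}$.*

**Proof.** Let $x$ be uniform on the standard basis of $\mathbb R^m$, and let $b$ be uniform on $\{\pm1\}^m$. Set $w_1^*=-w_2^*=\gamma b$ and $w_j^*=-\gamma(1,\dots,1)$ for $j\ge3$. Take $1-\epsilon(x)=\rho=\frac12\sqrt{m/(kn)}$.

If one entry of $b$ is flipped, the Kullback–Leibler divergence between the two laws of the sample is

$$\frac nm\,\rho\log\Big(1+\frac{k\rho}{1-\rho}\Big)\le\frac{2nk\rho^2}m=\frac12.$$

By Pinsker's inequality their total variation distance is at most $\frac12$. Each basis vector is therefore misclassified with probability at least $\frac14$, and (5) gives the claim. ∎

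We next show that the margin is needed. A statistical query (SQ) algorithm (Kearns, 1998) sees the data only by submitting functions $\psi(x,\tilde y)\in[-1,1]$ and receiving their expectations up to a tolerance. Our construction adapts the thin hidden slabs of Nasser and Tiegel (2022) and Diakonikolas et al. (2025).

**Theorem 7.** *For all $k\ge3$, $\epsilon\in(0,1]$ and $m\ge1$ there is a family of instances with $d=(2m+1)^2$, noise rates in $\{0,\epsilon\}$ and strong margin $\gamma=2^{-O(m)}k^{-2}$ that has the following property. Every SQ algorithm that makes at most $2^{m/3}/(2k+2)-1$ queries of tolerance $2^{1-m/6}$ has, on some instance and with probability at least $\frac12$,*

$$\mathcal E(h)\ge\frac{\epsilon}{3m}-2^{1-m/6}.$$

**Proof.** *Construction.* Set $\tau=2^{-m/3}$ and $\omega=\tau/(2k+2)$. For $j\in[k]$ let

$$I_j=[2j\omega,(2j+1)\omega)\subset[0,\tau),\qquad\rho_j=(1-\epsilon)\mathbb 1_{\{j=1\}}+\epsilon/k.$$

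Under the reference law $D_0$, the entries of $z\in[0,2]^{m\times2}$ are independent, each a sum of two independent uniform variables on $[0,1]$. The label is independent of $z$ and has law $\rho$. Each entry has a 1-Lipschitz density and is uniform modulo 1.

For $b\in\{1,2\}^m$ let $S_b=\sum_iz_{i,b_i}$. Put $\phi_j(S)=\omega^{-1}\mathbb 1_{\{S\bmod1\in I_j\}}$ and $\phi=\sum_j\rho_j\phi_j$. Given an integer $\ell$, define $D_b$ by its density with respect to $D_0$:

$$L_b(z,j)=\begin{cases}\phi_j(S_b)&\text{if }\lfloor S_b\rfloor=\ell,\\ \phi(S_b)&\text{otherwise.}\end{cases}$$

The marginal density of $z$ is $\phi(S_b)$, which has mean 1 and does not depend on $\ell$. Choose $\ell\in\{0,\dots,2m-1\}$ with $D_b(\lfloor S_b\rfloor=\ell)\ge1/(2m)$.

The law $D_b$ has the form (3). When $S_b\in\ell+I_j$, the correct label is $j$ and the noise rate is 0. When $\lfloor S_b\rfloor\ne\ell$, the correct label is 1 and the noise rate is $\epsilon$.

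*Margin.* Consider the quadratics

$$\big(S_b-\ell-\tfrac72\omega\big)\big(S_b-\ell-(2k+\tfrac32)\omega\big)\quad\text{for class }1,$$

$$\omega^2-\big(S_b-\ell-(2j+\tfrac12)\omega\big)^2\quad\text{for class }j\ge2.$$

On the support of $D_b$, each is at least $\omega^2/4$ on its own class and at most $-\omega^2/4$ on the others. Each linear factor, as a function of $(1,z)$, has squared coefficient norm at most $5m^2$. Each quadratic is thus a linear function of $(1,z)^{\otimes2}$ with coefficient norm at most $6m^2$. The input $x=(1,z)^{\otimes2}/(9m)$ lies in the unit ball, and (1) holds with $\gamma=\omega^2/(216m^3)$.

*Correlations.* Take inner products under $D_0$. Since $L_b\le1/\omega$, we have $\|L_b-1\|^2\le1/\omega$. For $b\ne b'$, pick an entry of $z$ that occurs in $S_b$ but not in $S_{b'}$. Condition on all other entries and on the label $j$. This fixes $L_{b'}$, while $S_b$ is still uniform modulo 1 and has a 1-Lipschitz density. Write

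$$L_b-1=(\phi(S_b)-1)+\mathbb 1_{\{\lfloor S_b\rfloor=\ell\}}\big(\phi_j(S_b)-\phi(S_b)\big).$$

The first term has conditional mean zero. The conditional mean of the second is a difference of two weighted averages of the density over $[\ell,\ell+\tau]$, so its absolute value is at most $\tau$. Hence

$$|\langle L_b-1,L_{b'}-1\rangle|\le\tau\,\mathbb E|L_{b'}-1|\le2\tau.$$

*Queries.* For a query $\psi$, let $A$ be the set of $b$ with $|\langle L_b-1,\psi\rangle|>2\sqrt\tau$. Sum these inner products with their signs and apply the Cauchy–Schwarz inequality. This gives $4\tau|A|^2\le|A|/\omega+2\tau|A|^2$, so $|A|/2^m\le(k+1)\tau$.

Fix the random bits of the algorithm and answer every query by its expectation under $D_0$. Count $\mathbb 1_{\{h(x)=\tilde y\}}$ as one further query. By a union bound, all these answers are within $2\sqrt\tau=2^{1-m/6}$ of the truth for at least half of the $b$. Every classifier has accuracy at most $\rho_1$ under $D_0$, so for these $b$ the output has accuracy at most $\rho_1+2\sqrt\tau$. The Bayes accuracy under $D_b$ is at least

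$$\rho_1+\frac{1-\rho_1}{2m}\ge\rho_1+\frac\epsilon{3m}.$$

Averaging over the random bits yields one $b$ on which the algorithm fails with probability at least $\frac12$. ∎

In particular, no SQ algorithm reaches $\mathrm{OPT}+\Delta$ at a cost polynomial in $d$, $k$, $1/\Delta$ and $\log(1/\gamma)$. Taking $k=\lceil2^{m/6}\rceil$ shows that this remains true in the many-class regime of Theorem 5.

## 6. Conclusions

Under instance-dependent uniform noise, additional classes make learning easier, because comparisons between labels cancel the noise without estimating its rate. Three classes suffice to reach the Bayes error in polynomial time under a one-versus-rest margin, and $\gamma^{-\Omega(1)}$ classes suffice for general linear classifiers. For SQ algorithms, both the third class and the margin are needed.

Two questions remain. For general linear classifiers with few classes our bound is only quasi-polynomial in $1/\gamma$, and we do not know whether it can be made polynomial. In addition, NCP returns a vote, and it would be useful to obtain the same guarantees with a single linear classifier.
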